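# Uniqueness of optimal vaccination and treatment in non-autonomous SEIRS models on arbitrary horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal vaccination and treatment in a periodic SEIRS model with incidence $\beta(t)SI\chi(N,I)$, where $\chi$ is smooth and positive. A Pontryagin extremal is the unique optimal control whenever its cumulative prevalence lies below an explicit bound, independent of the horizon and of the cost weights. Uniqueness holds on every horizon, for any basic reproduction number, if admissible constant controls can eliminate the disease, the controls are cheap enough and the outbreak is small enough. For the autonomous mass-action SEIR model with treatment only and sufficient capacity, we find the exact price at which this property is lost, in the limit of slow demography and small outbreaks. Consequently, the unconditional uniqueness theorem of Mateus, Rebelo, Rosa, Silva and Torres is false, and our bound cannot be enlarged by any constant factor.

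## 1. Introduction

Vaccination and treatment schedules are usually computed from Pontryagin's necessary conditions. Before acting on such a schedule, a health authority needs to know that it is really optimal, and whether a different schedule does equally well. Epidemic dynamics are not convex, so neither question has an automatic answer.

Fister, Lenhart and McNally [5] proved uniqueness for an HIV model on short horizons. Gaff and Schaefer [7] obtained short-horizon results for vaccination and treatment, and Freddi [6] did so for control of the transmission rate. Mateus, Rebelo, Rosa, Silva and Torres [11, Theorem 5.1] asserted uniqueness on every horizon for a non-autonomous SEIRS model, by repeating the short-horizon argument on consecutive intervals. That argument needs the costates of the two solutions to agree at the right endpoint, which is known only at the final time. Freddi [6, Remark 5.3] pointed out this obstruction to iteration and left uniqueness on arbitrary horizons open for his model. General theory gives uniqueness for generic data under suitable hypotheses [1, 2], but does not decide a given problem. Multiple optimal lockdown policies have been found numerically [3].

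We show that the theorem of [11] is false as stated, and replace it by three results. They concern incidences $\beta(t)SI\chi(N,I)$ with $\chi$ positive and of class $C^2$.

First, an extremal is the unique optimal control if $\int_0^{t_f}I\,dt$ is below an explicit bound that involves neither the horizon nor the weights (Theorem 4.3). Short-horizon uniqueness is a special case.

Second, if admissible constant controls can eliminate the disease, then uniqueness holds on all horizons for sufficiently cheap controls and small outbreaks (Theorem 4.4). Seasonality, loss of immunity and both controls are allowed, and the basic reproduction number is unrestricted.

Third, we determine how cheap treatment must be in the autonomous mass-action SEIR model with unit population, no vaccination and treatment capacity above $\beta-\gamma>0$. Let $\kappa_1$ and $\kappa_2$ be the weights of infection and treatment, and put
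$$\Theta=\frac{2\kappa_2\,\beta^2(\beta-\gamma)}{\kappa_1\,\mu}.$$
For fixed $\Theta$, small death rate $\mu$ and small outbreaks, uniqueness holds on every horizon if $\Theta<1$ and fails on some horizon if $\Theta>1$ (Theorem 5.1).

Two ideas come from earlier work. Logarithmic variables reveal convexity in positive linear systems with diagonal control [4, 14]. Global optimality can be certified by a supporting inequality for the Hamiltonian along one extremal, as shown by Leitmann and Stalford [10]; see [8] for sufficiency results in economic epidemiology. In the SEIRS model, depletion of susceptibles and loss of immunity destroy the logarithmic convexity. Our work consists in controlling these terms uniformly in the horizon.

Section 2 states the problem, and Section 3 recalls existence and the optimality conditions. The uniqueness theorems are proved in Section 4. Section 5 treats the mass-action threshold and the counterexamples.

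## 2. The SEIRS model and the optimal control problem

With treatment rate $T$ and vaccination rate $V$, the problem of [11] is
$$
\begin{gathered}
\mathcal J(T,V)=\int_0^{t_f}\big(\kappa_1I+\kappa_2T^2+\kappa_3V^2\big)\,dt\longrightarrow\min,\\
\begin{cases}
S'=\Lambda-\beta\varphi(S,N,I)-\mu S+\eta R-VS,\\
E'=\beta\varphi(S,N,I)-(\mu+\varepsilon)E,\\
I'=\varepsilon E-(\mu+\gamma+T)I,\\
R'=(\gamma+T)I-(\mu+\eta)R+VS,
\end{cases}
\end{gathered}\tag{P}
$$
with $N=S+E+I+R$ and initial state $(S_0,E_0,I_0,R_0)$. The weights $\kappa_i$ are positive. Controls are measurable, take values in $[0,\tau_{\max}]\times[0,\nu_{\max}]$, and are identified when they agree almost everywhere. We assume:

- **C1)** The coefficients are continuous and $\omega$-periodic, with $\Lambda,\beta,\mu,\varepsilon>0$ and $\gamma,\eta\ge0$.
- **C2)** $\varphi(S,N,I)=SI\chi(N,I)$, where $\chi$ is positive and $C^2$ on $(0,\infty)\times[0,\infty)$.
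- **C3)** $S_0,I_0>0$ and $E_0,R_0\ge0$.

Condition C2) covers $SI$, $SI/N$ and $SI/(1+\alpha I)$. It does not cover incidences that are nonlinear in $S$ or superlinear at $I=0$.

Superscripts $u$ and $\ell$ denote the maximum and minimum over a period. We write
$$k=\mu+\varepsilon,\quad g=\mu+\gamma,\quad h=\beta I\chi,\quad F=Sh,\quad D=I\partial_I,\quad Z=\int_0^{t_f}I\,dt.$$
Choose the following constants in order. All are positive, except that $L$ may vanish.

1. $n$ and $K$ such that $[n,K]$ contains $N(0)$ and all values of $\Lambda/\mu$.
2. $\beta_0$, $B$ and $L$ such that $h\ge\beta_0I$, $|D^2h|\le BI$ and $|D^2\log\chi|\le LI$ for all $t$, $N\in[n,K]$ and $I\in[0,K]$.
3. $\sigma\le\min\{S_0,\ \Lambda^\ell/(\mu^u+\nu_{\max}+BK)\}$.
4. $\bar w\ge E_0/I_0$ and $\bar r$ such that, for all $t$,
$$\varepsilon\bar w^2+(\varepsilon-\gamma-\tau_{\max})\bar w\ge BK,\qquad \beta_0\sigma\bar r^2+(\varepsilon-\gamma-\tau_{\max})\bar r\ge\varepsilon.\tag{2.1}$$

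Integrating the bounds in item 2 from $I=0$ gives $|\partial_Ih|\le B$, $h\le BI$ and $|\partial_I\log\chi|\le L$.

Since $N'=\Lambda-\mu N$, the total population does not depend on the controls. The ratio $w=E/I$ satisfies
$$w'=F/I-(\varepsilon-\gamma-T)w-\varepsilon w^2.\tag{2.2}$$
By scalar comparison, every admissible trajectory satisfies, for $t>0$,
$$n\le N\le K,\qquad S\ge\sigma,\qquad 0<E\le\bar wI,\qquad R\ge0.$$

Finally, set
$$\eta_*=\big(\eta+2\eta^2K/\Lambda\big)^u,\qquad M=2\eta_*/\varepsilon^\ell,$$
$$\Gamma_1=BK+(1+2\bar w)\eta_*+M(\gamma^u+\tau_{\max}),\qquad \Gamma_2=B(LK+M),$$
$$Z_*=\frac1{\bar r}\left(\frac{B\Gamma_1}{(\mu+\eta)^\ell}+\Gamma_2\right)^{-1}.\tag{2.3}$$
Let $\rho=1$ if $\partial_I\chi\le0\le\partial_I(I\chi)$, as in the three examples above, and $\rho=2$ otherwise. None of these constants depends on $t_f$ or on the weights.

## 3. Existence and characterization of the optimal controls

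Optimal controls exist and satisfy Pontryagin's principle [13] in normal form; see [11, Theorems 3.2 and 4.1]. We eliminate $R=N-S-E-I$ and call $a,b,c$ the costates of $S,E,I$. In the notation of [11] they are $p_1-p_4$, $p_2-p_4$ and $p_3-p_4$. They vanish at $t_f$ and solve
$$
\begin{cases}
-a'=hb-(h+\mu+\eta+V)a,\\
-b'=\varepsilon c-\eta a-kb,\\
-c'=\theta+(F/I)b-(g+T)c,
\end{cases}\tag{3.1}
$$
where
$$\theta=\kappa_1-(\eta+S\partial_Ih)a+bF\,\partial_I\log\chi.$$
An *extremal* is an admissible control that satisfies, with its state and costate,
$$T=\min\Big\{\frac{(cI)^+}{2\kappa_2},\tau_{\max}\Big\},\qquad V=\min\Big\{\frac{(aS)^+}{2\kappa_3},\nu_{\max}\Big\}.\tag{3.2}$$
Every optimal control is an extremal.

Put $P=\Lambda+\eta(N-E-I)\ge\Lambda$, so that $S'=P-F-(\mu+\eta+V)S$. Differentiation gives
$$(aS)'=aP-bF,\qquad (bE)'=bF-\varepsilon cE+\eta aE,\qquad (cI)'=\varepsilon cE-bF-\theta I.\tag{3.3}$$

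**Lemma 3.1** (Compactness). *Take optimal controls for horizons $t_j\to t_f$. Along a subsequence, their states and costates converge uniformly to those of an optimal control for the horizon $t_f$. This remains true if constant parameters $\eta$ and $\nu_{\max}$ also tend to $0$ along the sequence.*

*Proof.* Extend the controls and costates by zero to a common interval, and continue the states accordingly. A subsequence of the controls converges weakly-$*$. The states and costates are bounded and equi-Lipschitz, so we may assume that they converge uniformly. The equations are affine in the controls and pass to the limit.

The cost is lower semicontinuous under this convergence. Any competitor for the limit problem, extended by zero, is admissible for the approximating problems, and its costs converge. Hence the limit control is optimal. ∎

Below, the trivial horizon $t_f=0$ is allowed.

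**Lemma 3.2** (Continuation in the horizon). *Let $\Psi$ be a real functional of the horizon, state and costate, continuous under the convergence of Lemma 3.1.*

*(a) Suppose that one horizon has an optimal control with $\Psi\le1$ and another has one with $\Psi\ge1$. Then some horizon between them has optimal controls of both kinds, possibly equal.*

*(b) Suppose that $\Psi<1$ at horizon $0$, and that any optimal control with $\Psi\le1$ is unique and has $\Psi<1$. Then on every horizon the optimal control is unique and has $\Psi<1$.*

*Proof.* In (a), the two sets of horizons are nonempty and closed, and they cover an interval. They therefore intersect. Under the hypotheses of (b) they cannot intersect, so the second set is empty. ∎

## 4. Uniqueness of the optimal control

Along an extremal, define
$$\Phi=\Gamma_1|a|+\Gamma_2|b|I,\qquad Q=bE+cI.$$
The argument has four steps.

1. Where $\Phi\le\kappa_1$ up to the final time, the costates are nonnegative, $Q$ is nonincreasing, and $Q$ controls $\Phi$.
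2. If $\Phi\le\kappa_1$ throughout, a comparison in logarithmic variables shows that the extremal beats every other control.
3. A bound on $Z$ propagates the inequality $\Phi\le\kappa_1$ backwards from $t_f$.
4. Large values of $Q$ force controls strong enough to eliminate the disease. This bounds $Q$ independently of $t_f$, and Lemma 3.2 applies.

**Lemma 4.1** (Signs and size of the costates). *If $\Phi\le\kappa_1$ on $[t_0,t_f]$, then on this interval*
$$a,b\ge0,\qquad c\ge Ma,\qquad b\le\bar rc,$$
$$0\le-Q'\le\rho\kappa_1I,\qquad Q\le(1+\bar r\bar w)\,cI,\qquad \Phi\le Q/Z_*.$$

*Proof.* We have $|\theta-\kappa_1|\le(\eta+BK)|a|+LBK|b|I$. Therefore
$$Mh|b|+M(\gamma+T)|a|+2\bar w\eta_*|a|\le\theta\le2\kappa_1.\tag{4.1}$$
With $d=c-Ma$, system (3.1) becomes
$$
\begin{aligned}
-a'&=hb-(h+\mu+\eta+V)a,\\
-b'&=\varepsilon d+(\varepsilon M-\eta)a-kb,\\
-d'&=\big[\theta-Mhb-M(\gamma+T)a\big]+(F/I)b+M(h+\eta+V)a-(g+T)d.
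\end{aligned}
$$
Regard the bracket as a source term; it is nonnegative by (4.1). In reversed time this is a cooperative linear system with zero initial value. Hence $a,b,d\ge0$, and so $c\ge0$.

The function $j=\bar rc-b$ satisfies
$$-j'=\bar r\theta+\eta a+\big[\bar r^2F/I+(\varepsilon-\gamma-T)\bar r-\varepsilon\big]c-(\bar rF/I+k)j.$$
The bracket is nonnegative by (2.1), since $F/I\ge\beta_0\sigma$. Thus $b\le\bar rc$, which gives $Q\le(1+\bar r\bar w)cI$.

By (3.3), $-Q'=\theta I-\eta aE$, and (4.1) yields $0\le-Q'\le2\kappa_1I$. When $\rho=1$, the signs of $a$ and $b$ give $\theta\le\kappa_1$, so $-Q'\le\kappa_1I$.

Finally, $bI\le\bar rQ$. Since $Q$ is nonincreasing,
$$a(t)\le B\int_t^{t_f}e^{-(\mu+\eta)^\ell(s-t)}\,b(s)I(s)\,ds\le\frac{B\bar r}{(\mu+\eta)^\ell}\,Q(t).\tag{4.2}$$
By (2.3), $\Phi\le Q/Z_*$. ∎

We need two facts about $\psi(s)=e^s-1-s\ge0$. For $u,v>0$ we have $u\psi(\log(v/u))=\int_u^v(s-u)s^{-1}ds$, so
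$$\frac{(v-u)^2}{2\max\{u,v\}}\le u\,\psi\Big(\log\frac vu\Big)\le\frac{(v-u)^2}{2\min\{u,v\}}.\tag{4.3}$$
Moreover, for real $r,s$,
$$\psi(r+s)\le2\max\{1,e^s\}\psi(r)+2\psi(s).\tag{4.4}$$
To see this, note that (4.3) gives $(e^s-1)^2\le2\max\{1,e^s\}\psi(s)$. If $\min\{r,s\}\le0$, write $\psi(r+s)=\psi(r)+\psi(s)+(e^r-1)(e^s-1)$. The last term is at most $\psi(r)+\psi(s)$. If $r,s>0$, write $\psi(r+s)=e^s\psi(r)+\psi(s)+r(e^s-1)$. Since $r^2\le2\psi(r)$, the last term is at most $e^s\psi(r)+\psi(s)$.

**Proposition 4.2** (A certificate of global optimality). *If an extremal $(T,V)$ satisfies $\Phi\le\kappa_1$ on $[0,t_f]$, then every admissible $(\tilde T,\tilde V)$ satisfies*
$$\mathcal J(\tilde T,\tilde V)\ge\mathcal J(T,V)+\int_0^{t_f}\big(\kappa_2(\tilde T-T)^2+\kappa_3(\tilde V-V)^2\big)\,dt.\tag{4.5}$$

*Proof.* Tildes refer to the competitor, and $\Delta X=\tilde X-X$. Set
$$x=\log(\tilde S/S),\quad y=\log(\tilde E/E),\quad z=\log(\tilde I/I),\quad f=\log(\tilde F/F)=x+z+\Delta\log\chi,$$
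and $G=aSx+bEy+cIz$. Then $G(t_f)=0$ and $G(0+)=0$. The latter holds also when $E_0=0$, because then $E(t)/t$ and $\tilde E(t)/t$ both tend to $F(0)>0$.

The state equations give
$$Sx'=\tilde Pe^{-x}-P-S\Delta h-S\Delta V,\qquad Ey'=F(e^{f-y}-1),\qquad Iz'=\varepsilon E(e^{y-z}-1)-I\Delta T.$$
Combining these with (3.3), we find that $\mathcal D=\kappa_1\Delta I+G'+cI\Delta T+aS\Delta V$ equals
$$
\begin{aligned}
\mathcal D={}&\kappa_1I\psi(z)+\varepsilon cE\psi(y-z)+bF\psi(f-y)\\
&+bF\big[\Delta\log\chi-zD\log\chi\big]-aS\big[\Delta h-zDh\big]\\
&+a\big[\tilde Pe^{-x}-P+xP+\eta(Ey+Iz)\big].
\end{aligned}
$$

Both trajectories have the same $N$. Taylor's formula in the variable $\log I$ therefore bounds the first two brackets in absolute value by $LI\psi(z)$ and $BI\psi(z)$, respectively.

For the third bracket, put $U=E\psi(y)+I\psi(z)$. Minimizing over $x$ shows that the bracket is at least
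$$P\log(\tilde P/P)+\eta(Ey+Iz)=-P\psi\big(\log(\tilde P/P)\big)-\eta U.$$
By the two halves of (4.3),
$$P\psi\big(\log(\tilde P/P)\big)\le\frac{\eta^2(\Delta E+\Delta I)^2}{2\Lambda}\le\frac{2\eta^2K}{\Lambda}\,U.$$
So the third bracket is at least $-\eta_*U$.

Next, $E\max\{1,e^{y-z}\}=I\max\{w,\tilde w\}\le\bar wI$. Hence (4.4) gives
$$U\le(1+2\bar w)I\psi(z)+2E\psi(y-z).$$
Using the signs in Lemma 4.1, we conclude that
$$\mathcal D\ge(\kappa_1-\Phi)I\psi(z)+(\varepsilon c-2\eta_*a)E\psi(y-z)\ge0.$$
Integration yields
$$\Delta\mathcal J\ge\int_0^{t_f}\big(\kappa_2(\Delta T)^2+\kappa_3(\Delta V)^2+(2\kappa_2T-cI)\Delta T+(2\kappa_3V-aS)\Delta V\big)\,dt.$$
The last two terms are nonnegative by (3.2). ∎

**Theorem 4.3** (Uniqueness for contained epidemics). *Assume C1)–C3). For any horizon and any positive weights, an extremal with $\rho Z<Z_*$ is the unique optimal control of (P), and it satisfies (4.5).*

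*Proof.* Since $\Phi(t_f)=0$, there is a largest interval $[t_0,t_f]$ on which $\Phi\le\kappa_1$. Lemma 4.1 gives
$$\Phi(t_0)\le Q(t_0)/Z_*\le\rho\kappa_1Z/Z_*<\kappa_1.$$
By continuity $t_0=0$, and Proposition 4.2 applies. ∎

In particular, uniqueness holds as soon as one admissible control has $\rho\mathcal J<\kappa_1Z_*$. It also holds, for all weights, when $\rho Kt_f<Z_*$.

The cost of suppressing a supercritical disease grows with the horizon, so these tests do not suffice for all $t_f$. We now give one that does. Given constants $\tau\in[0,\tau_{\max}]$ and $\nu\in[0,\nu_{\max}]$, let $N_p,S_p$ be the periodic solutions of
$$N_p'=\Lambda-\mu N_p,\qquad S_p'=\Lambda+\eta N_p-(\mu+\eta+\nu)S_p.$$
We say that $(\tau,\nu)$ *eliminates the disease* if the Floquet multipliers of
$$X'=A(t)X,\qquad A=\begin{pmatrix}-k&\beta\chi(N_p,0)S_p\\ \varepsilon&-g-\tau\end{pmatrix},$$
lie in the open unit disc. For constant coefficients, this says that the controlled reproduction number is less than one:
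$$\frac{\beta\chi(\Lambda/\mu,0)\,\varepsilon}{(\mu+\varepsilon)(\mu+\gamma+\tau)}\cdot\frac\Lambda\mu\cdot\frac{\mu+\eta}{\mu+\eta+\nu}<1.$$

**Theorem 4.4** (Uniqueness on every horizon). *Assume C1)–C3), and suppose that $(\tau,\nu)$ eliminates the disease. There is a constant $C_*$, depending only on the coefficients, $\chi$, $\tau$, $\nu$, the control bounds and the constants of Section 2, with the following property. If*
$$2(1+\bar r\bar w)\frac{\kappa_2\tau}{\kappa_1}+C_*\Big(\frac{\kappa_3\nu}{\kappa_1}+E_0+I_0\Big)<Z_*,\tag{4.6}$$
*then for every $t_f>0$ problem (P) has exactly one optimal control, and it satisfies (4.5).*

*Proof.* Constants $C$ and $\alpha$ below have the same dependence as $C_*$. We apply Lemma 3.2(b) to $\Psi=\max\Phi/\kappa_1$. An optimal control with $\Psi\le1$ is unique by Proposition 4.2. It remains to show that it has $\Psi<1$.

*Large $Q$ forces strong controls.* Lemma 4.1 gives $\varepsilon c\ge2\eta a$ and $cI\ge Q/(1+\bar r\bar w)$. Together with $E\le\bar wI$, this yields
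$$-(bI)'\ge Q/C-C\,bI,\qquad -a'\ge\beta_0\,bI-Ca.$$
Integrate each inequality over a unit interval. As $Q$ is nonincreasing and $S\ge\sigma$, there is $\alpha_1>0$ such that
$$a(t)S(t)\ge\alpha_1Q(t+2)\qquad\text{whenever }t+2\le t_f.$$
Put $Q_1=2(1+\bar r\bar w)\kappa_2\tau+2\kappa_3\nu/\alpha_1$, and let $t_1$ be the first time at which $Q\le Q_1$. By (3.2), $T\ge\tau$ and $V\ge\nu$ for $0\le t\le t_1-2$.

*Strong controls allow few infections.* On that interval, scalar comparison bounds both $|N-N_p|$ and $S-S_p$ above by $Ke^{-\mu^\ell t}$. Thus $X=(E,I)$, with $|X|=E+I$, satisfies componentwise
$$X'\le AX+C\big(e^{-\mu^\ell t}+|X|\big)|X|\,(1,0)^{\mathsf T}.$$
The transition matrix of $A$ is nonnegative and bounded by $Ce^{-\alpha(t-s)}$ for some $\alpha\in(0,\mu^\ell]$. Hence $Y=e^{\alpha t}|X|$ obeys
$$Y(t)\le C(E_0+I_0)+C\int_0^te^{-\alpha s}(1+Y)Y\,ds.$$
As long as $Y\le1$, Gronwall's inequality gives $Y\le C(E_0+I_0)$. If $C_*$ is large enough, (4.6) makes this bound less than $1$, so it persists up to $t_1-2$. On the remaining interval, of length at most $2$, we use $|X|'\le BK|X|$. Therefore
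$$\int_0^{t_1}I\,dt\le C(E_0+I_0).$$

By Lemma 4.1, $Q(0)\le Q_1+C\kappa_1(E_0+I_0)$. For $C_*$ large enough, (4.6) now gives $Q(0)<\kappa_1Z_*$. Since $\Phi\le Q(0)/Z_*$, we obtain $\Psi<1$. ∎

The constants of Section 2 can be kept fixed as the outbreak shrinks, provided $E_0/I_0$ and $N(0)$ stay bounded and $S_0$ stays away from zero. So (4.6) holds for all sufficiently cheap controls and small outbreaks of this kind. If the disease dies out without control, we may take $\tau=\nu=0$, and the weights are unrestricted.

## 5. The threshold for mass-action incidence

Fix constants $\beta>\gamma>0$, $\varepsilon>0$, $w_0>0$ and $\tau_{\max}>\tau_0:=\beta-\gamma$. For constant $\mu>0$, consider (P) with
$$\varphi=SI,\quad \Lambda=\mu,\quad \eta=\nu_{\max}=0,\quad E_0=w_0I_0,\quad S_0=1-E_0-I_0,\quad R_0=0.\tag{5.1}$$

**Theorem 5.1** (The critical price of treatment). *Fix $\Theta>0$ with $\Theta\ne1$, and let $\kappa_2=\Theta\kappa_1\mu/(2\beta^2\tau_0)$. For every sufficiently small $\mu$ there is $\iota>0$ such that, for the data (5.1) with $0<I_0<\iota$:*

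*(a) if $\Theta<1$, the optimal control is unique on every horizon;*

*(b) if $\Theta>1$, some horizon has two distinct optimal controls.*

### Preliminary estimates

Normalize $\kappa_1=1$. We may take $n=K=1$, $B=\beta_0=\beta$ and $L=0$. Then
$$\rho=1,\qquad M=0,\qquad \Phi=\beta|a|,\qquad \theta=1-\beta Sa.$$
Choose $\bar w\ge w_0$ and $\bar r$ satisfying (2.1) with $\sigma=1/2$; these do not depend on $\mu$. Lemma 4.1 uses $\sigma$ only as a lower bound for $S$ along the extremal itself, and Proposition 4.2 makes no further use of it. Both therefore apply to extremals with $S\ge1/2$.

From now on, $C$ denotes positive constants independent of $\mu$, $I_0$ and $t_f$. We first take $\mu$ small, and then $I_0\le\mu^2$ small. Since $(1-S)'=F-\mu(1-S)$, a bound $Z\le C\mu$ implies
$$E+I\le1-S\le C\mu,\qquad \int_0^{t_f}(1-S)\,dt\le C,\qquad 1/C\le w\le C.\tag{5.2}$$
The last estimate follows from (2.2) and $S\ge1/2$.

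The function $W=I+\varepsilon E/k$ satisfies
$$W'\le(\tau_0-\mu-T)I.\tag{5.3}$$
In particular,
$$T\ge\tau_0\ \text{on }[0,t_1]\quad\Longrightarrow\quad\int_0^{t_1}I\,dt\le CI_0/\mu.\tag{5.4}$$

For $s\ge0$, let $\hat w(s)$ be the positive root of $\varepsilon w^2+(\varepsilon-\gamma-s)w=\beta$. It is smooth, increasing and independent of $\mu$, and $\hat w(\tau_0)=\beta/\varepsilon$. The growth rate of a small outbreak under constant treatment $s$ is
$$\lambda(s)=\varepsilon\hat w(s)-g-s=\beta/\hat w(s)-k.$$

### Proof of Theorem 5.1(a)

Let $\delta=(1-\Theta)/2$ and
$$\Psi=\max_{[0,t_f]}\max\Big\{\frac{\beta|a|}{1-\delta},\ 2(1-S)\Big\}.$$
An optimal control with $\Psi\le1$ is unique by Proposition 4.2. By Lemma 3.2(b), it suffices to prove that it has $\Psi<1$.

*Step 1: a rough bound.* By Lemma 4.1 and (3.3), $Q'=-\theta I$ with $\delta\le\theta\le1$. Also $T\ge\tau_0$ as long as $Q\ge2\kappa_2\tau_0(1+\bar r\bar w)$. By (5.4), $Q(0)\le C\mu$, and then $Z\le Q(0)/\delta\le C\mu$. Thus (5.2) holds, and $2(1-S)<1$.

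*Step 2: comparison with a moving equilibrium.* Put $u=\log w$, $q=cI\in[0,Q]$, and
$$H(u,q)=\varepsilon qe^u+\beta(Q-q)e^{-u}.$$
By (2.2), (3.3) and (5.2),
$$u'=-H_q+\gamma-\varepsilon+T+O(1-S),\qquad q'=H_u+Q'+O\big(\mu(1-S)\big).$$
With $\pi(s)=\beta/(\beta+\varepsilon\hat w(s)^2)$, define at each time
$$\hat T=\min\Big\{\tau_{\max},\frac{\pi(\hat T)Q}{2\kappa_2}\Big\},\qquad \hat u=\log\hat w(\hat T),\qquad \hat q=\pi(\hat T)Q.$$
The derivative of $s/\pi(s)$ is at least $1$. So $\hat T$ is a well-defined, nondecreasing, $1$-Lipschitz function of $Q/(2\kappa_2)$. Consequently $\hat T$ is nonincreasing in time, and $\hat u$ and $\hat q$ have total variations at most $C$ and $C\mu$. By construction,
$$H_u(\hat u,\hat q)=0,\qquad H_q(\hat u,\hat q)=\gamma-\varepsilon+\hat T.$$

We differentiate the product of the deviations, a standard device of turnpike theory [15]. Since $H$ is affine in $q$,
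$$
\begin{aligned}
\big[(q-\hat q)(u-\hat u)\big]'={}&\big[H(\hat u,q)-H(u,q)-(\hat u-u)H_u(u,q)\big]\\
&+\big[H(u,\hat q)-H(\hat u,\hat q)\big]+(q-\hat q)(T-\hat T)+\mathcal E.
\end{aligned}
$$
Here $|\mathcal E|\le C\big(|Q'|+|\hat q'|+\mu|\hat u'|+\mu(1-S)\big)$, so $\int|\mathcal E|\,dt\le C\mu$.

Both brackets on the right are Taylor remainders in $u$, and $H_{uu}\ge Q/C$ in the relevant range. The formulas for $T$ and $\hat T$ give $(q-\hat q)(T-\hat T)\ge2\kappa_2(T-\hat T)^2$. The product on the left is $O(\mu)$. Integrating, we obtain
$$\int_0^{t_f}Q(u-\hat u)^2dt\le C\mu,\qquad \int_0^{t_f}(T-\hat T)^2dt\le C.\tag{5.5}$$

*Step 3: the precise bound.* Let $t_1$ be the first time at which $\hat T\le\tau_0$. For $t<t_1$, (5.3) gives $(\log W)'\le-\mu/C+|T-\hat T|$. By (5.5),
$$W(t)\le CI_0\exp\big(-\mu t/C+C\sqrt t\,\big).$$
For $I_0$ small, uniformly in $t_f$, it follows that $Q(0)-Q(t_1)\le\int_0^{t_1}I\,dt\le\mu^2$. Therefore $\hat T\le\tau_0+C\mu$ at all times. In particular, $\hat T$ is bounded away from $\tau_{\max}$, and $\hat q=2\kappa_2\hat T$.

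This implies $|q-\hat q|\le C\mu|T-\hat T|$. Indeed, if $T<\tau_{\max}$ then $q=2\kappa_2T$. Otherwise $|T-\hat T|\ge1/C$, while $q,\hat q\le C\mu$.

Now compare $bI=(Q-q)e^{-u}$ with
$$\hat m=(Q-\hat q)e^{-\hat u}=\frac{\varepsilon\hat w(\hat T)}\beta\,\hat q\le2\kappa_2\tau_0+C\mu^2.$$
By (5.5), $\|bI-\hat m\|_{L^2}\le C\mu$. The first inequality in (4.2) and the Cauchy–Schwarz inequality give
$$0\le\beta a\le\frac{2\kappa_2\tau_0\beta^2}{\mu}+C\sqrt\mu=\Theta+C\sqrt\mu<1-\delta.$$
Hence $\Psi<1$. ∎

### Proof of Theorem 5.1(b)

Fix any $\zeta>\Theta(1+\bar r\bar w)$, and put $Z_0=\zeta\mu/\beta^2$. We find an interval of horizons with three properties:

- **(i)** at its left endpoint, all optimal controls have $Z<Z_0$;
- **(ii)** at its right endpoint, all optimal controls have $Z>Z_0$;
- **(iii)** on no horizon in the interval does an optimal control have $Z=Z_0$.

Lemma 3.2(a), with $\Psi=Z/Z_0$, then gives two optimal controls on one horizon, one with $Z<Z_0$ and one with $Z>Z_0$. Pighin [12] uses a continuity argument of a similar kind for semilinear equations.

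*Step 1: the cost of tolerating the disease.* The function
$$p(s)=\frac1{\gamma+s}-\frac1\beta+\frac{\kappa_2}\mu s^2$$
does not depend on $\mu$, and $p'(\tau_0)=(\Theta-1)/\beta^2>0$. Choose $s_2\in(0,\tau_0)$ with $p(s_2)<p(\tau_0)=\kappa_2\tau_0^2/\mu$.

For small $\mu$, the constant control $s_2$ has the endemic equilibrium
$$S^*=\frac{k(g+s_2)}{\beta\varepsilon},\qquad I^*=\frac{\mu(1-S^*)}{\beta S^*},\qquad E^*=\frac{g+s_2}\varepsilon I^*,$$
and $I^*+\kappa_2s_2^2\le\mu p(s_2)$. We use the classical Lyapunov function [9]
$$\mathcal V=S^*\psi\Big(\log\frac S{S^*}\Big)+E^*\psi\Big(\log\frac E{E^*}\Big)+\frac k\varepsilon I^*\psi\Big(\log\frac I{I^*}\Big).$$
By the arithmetic–geometric mean inequality,
$$\mathcal V'=-\mu\frac{(S-S^*)^2}S+kE^*\Big(3-\frac{S^*}S-\frac{SIE^*}{S^*I^*E}-\frac{EI^*}{E^*I}\Big)\le-\mu(S-S^*)^2.$$
For small $I_0$ we have $\mathcal V(0)\le C\mu\log(1/I_0)$, so $\int(S-S^*)^2dt\le C\log(1/I_0)$. Now integrate the identity $(S+E+kI/\varepsilon)'=\mu(1-S)-\beta S^*I$ and apply the Cauchy–Schwarz inequality. This gives
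$$\mathcal J(s_2)\le\mu p(s_2)t_f+C_0\mu\sqrt{t_f\log(1/I_0)}+C_0,\tag{5.6}$$
with $C_0$ independent of $\mu$, $I_0$ and $t_f$.

*Step 2: the horizons.* The quantity $\lambda(s)+\mu$ is independent of $\mu$ and decreases to $0$ as $s\uparrow\tau_0$. Choose $s_1\in(0,\tau_0)$, independently of $\mu$, so that
$$p(s_2)+C_0\sqrt{\lambda(s_1)+\mu}<\kappa_2s_1^2/\mu.\tag{5.7}$$
For small $\mu$ we have $\lambda\ge1/C$ on $[0,s_1]$. Our interval consists of the horizons
$$t_f(s)=\frac1{\lambda(s)}\log\frac{\alpha_0\mu}{I_0},\qquad 0\le s\le s_1,$$
where $\alpha_0>0$ is chosen as follows. Under the constant control $s$, the function $I+\varepsilon E/(\lambda(s)+k)$ grows at rate at most $\lambda(s)$. Its trajectory therefore has $Z\le C\alpha_0\mu$. Fix $\alpha_0$, independently of $\mu$, so that this is less than $Z_0$. Then on the horizon $t_f(s)$,
$$\min\mathcal J<\kappa_2s^2t_f+Z_0.\tag{5.8}$$
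The case $s=0$ proves (i).

*Step 3: the cost of containing the disease.* Take any control with $Z\le Z_0$ on the horizon $t_f(s)$. Put $\varrho=\varepsilon\hat w(s)^2/\beta$ and $\xi=\log I+\varrho\log E$. Since $w+\hat w^2/w\ge2\hat w$,
$$\xi'=\varepsilon w-g-T+\varrho\Big(\frac{\beta S}w-k\Big)\ge(1+\varrho)\lambda(s)-(T-s)-C(1-S).$$
By (5.2), it follows that
$$(1+\varrho)\Big(\log\frac{I(t_f)}{I(t)}-\lambda(s)(t_f-t)\Big)\ge-\int_t^{t_f}(T-s)\,dt'-C.\tag{5.9}$$
At $t=0$ the left side is at most $C$, because $I(t_f)\le C\mu$. Thus $\int_0^{t_f}(T-s)\,dt\ge-C$, and
$$\mathcal J(T)\ge\kappa_2\Big(s^2t_f+\int_0^{t_f}(T-s)^2dt-C\Big).\tag{5.10}$$

As $I_0\to0$, we have $t_f(s_1)\to\infty$ and $\log(1/I_0)/t_f(s_1)\to\lambda(s_1)$. By (5.6), (5.7) and (5.10), on this horizon the constant control $s_2$ is then cheaper than every control with $Z\le Z_0$. This proves (ii).

*Step 4: the excluded value.* Suppose that an optimal control on the horizon $t_f(s)$ has $Z=Z_0$. By (5.8) and (5.10), $\int(T-s)^2dt\le C$. Then (5.9) gives
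$$I(t)\le C\mu\exp\big(-\lambda(s)(t_f-t)+C\sqrt{t_f-t}\,\big),$$
and hence
$$\int_0^{t_f}(t_f-t)I\,dt\le C\mu.\tag{5.11}$$

Let $(b^0,c^0)$ solve the last two equations of (3.1) along this trajectory, with $\theta$ replaced by $1$ and zero final values. As in Lemma 4.1,
$$0\le b^0\le\bar rc^0,\qquad b^0E+c^0I=\int_t^{t_f}I\,dt'.$$
The difference $(b-b^0,c-c^0)$ solves the same cooperative system with source $-\beta Sa$. Comparison with the solution whose source is $\beta|a|$ gives
$$|b-b^0|E+|c-c^0|I\le\beta\int_t^{t_f}|a|I\,dt'.\tag{5.12}$$

Put $m=\max|b|E$. By (3.1) and (5.2), $|a(t)|\le Cm(t_f-t)$. By (5.11), the right side of (5.12) is at most $C\mu m$. Thus $m\le Z_0+C\mu m$, so $m\le2Z_0$, and
$$c(t)I(t)\ge\frac1{1+\bar r\bar w}\int_t^{t_f}I\,dt'-C\mu^2.$$

Fix $\delta>0$ with $(1-\delta)\zeta>\Theta(1+\bar r\bar w)$, and define $t_1$ by $\int_0^{t_1}I\,dt=\delta Z_0$. For small $\mu$, on $[0,t_1]$ we get
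$$cI\ge\Theta\mu/\beta^2=2\kappa_2\tau_0.$$
Hence $T\ge\tau_0$ there, and (5.4) gives $\delta Z_0\le CI_0/\mu$. This is false for small $I_0$. All constants are uniform in $s\in[0,s_1]$, so (iii) follows. ∎

**Corollary 5.2** (Failure of unconditional uniqueness). *Theorem 5.1 of [11] is false, even for mass-action incidence with constant positive coefficients, positive weights and positive control bounds.*

*Proof.* Fix data as in Theorem 5.1(b), and any $\kappa_3>0$. By Lemma 3.1, properties (i)–(iii) persist on the same compact interval of horizons for all sufficiently small $\eta,\nu_{\max}>0$. Lemma 3.2(a) again gives two optimal controls. These data satisfy all the hypotheses of [11]. ∎

**Corollary 5.3** (Optimality of the constant). *For every $\vartheta>1$, Theorems 4.3 and 4.4 both become false if $Z_*$ is replaced by $\vartheta Z_*$.*

*Proof.* In (5.1), take $\varepsilon>\gamma+\tau_{\max}$, $w_0=\beta/\varepsilon$, and
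$$\bar r=\frac\varepsilon{\varepsilon-\gamma-\tau_{\max}},\qquad \bar w=\frac\beta{\varepsilon-\gamma-\tau_{\max}}.$$
These satisfy (2.1) for every $\sigma$, and $Z_*=\mu/(\bar r\beta^2)$. As $\varepsilon\to\infty$, we have $\bar r\to1$ and $\bar w\to0$. We can therefore fix $\varepsilon$, $\Theta>1$ and $\zeta>\Theta(1+\bar r\bar w)$ with $\zeta\bar r<\vartheta$.

For small $\mu$ and all small $I_0$, the proof of Theorem 5.1(b) gives two optimal controls, one of which has $Z<Z_0=\zeta\bar rZ_*<\vartheta Z_*$. This settles the claim for Theorem 4.3.

Moreover, $(\tau_0,0)$ eliminates the disease. For this pair, as $I_0\to0$, the left side of (4.6) tends to $\Theta(1+\bar r\bar w)\bar rZ_*<\vartheta Z_*$. This settles the claim for Theorem 4.4. ∎

We have not determined the exact price threshold in the presence of vaccination, loss of immunity or seasonality. In those cases Theorem 4.4 gives a sufficient condition.
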